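# A Globally Convergent Method with Polylogarithmic Complexity in Fixed Dimension for Equations That Are Monotone in an Unknown Smooth Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study solvable systems of equations that are monotone (accretive) with respect to a norm on $\Re^n$. The norm is differentiable away from the origin, and nothing else about it is known. We give one deterministic algorithm that serves all such norms. If the system is continuous, the whole sequence of iterates converges to a solution. If it is Lipschitz continuous, a residual $\varepsilon$ is reached after $O(\log^{2n}(1/\varepsilon))$ function evaluations, with a constant that depends on the dimension and on the distortion and smoothness of the norm. The earlier bounds known to us for methods that do not use the norm are powers of $1/\varepsilon$. The result covers fixed points of maps that are nonexpansive in such a norm. With Newton steps, convergence to a regular solution is superlinear under the usual hypotheses. We also show that monotonicity relative to a solution alone, which suffices in the Euclidean case, does not allow such a bound for a suitable smooth norm in each even dimension $n\ge6$.

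**Key Words** nonlinear equations, accretive operators, nonexpansive maps, unknown norm, global convergence, evaluation complexity.

## 1 INTRODUCTION

Our subject is the system

$$F(x)=0, \tag{1.1}$$

where $F:\Re^n\to\Re^n$ is continuous and has a zero. Let $N$ be a norm on $\Re^n$ that is *smooth*, meaning differentiable away from the origin, and let $g=\nabla N$. We assume that $F$ is *$N$-monotone*, or accretive:

$$\langle g(x-y),F(x)-F(y)\rangle\ge0\quad\text{for all } x\ne y. \tag{1.2}$$

For the Euclidean norm $\|\cdot\|$ this is ordinary monotonicity. If $T:\Re^n\to\Re^n$ is nonexpansive in $N$, then $F=I-T$ satisfies (1.2). Smooth norms include the $\ell_p$ and Schatten $p$-norms with $1<p<\infty$, in any linear coordinates. They need not be strictly convex or belong to any finitely parametrized family.

In the Euclidean case, Solodov and Svaiter [14] gave a Newton method whose whole sequence of iterates converges under continuity and monotonicity alone. A value $F(y)$ defines a halfspace containing the solutions, and the iterate is projected onto it. The Newton direction makes no reference to a norm, but this globalization does. We ask what can be achieved when (1.2) holds and $N$ is not available.

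The existing approaches have the following limitations in this setting.

- Anchored fixed point iterations do not use the norm, and they reach a residual $\varepsilon$ in $O(1/\varepsilon)$ steps [12, 5]. The cost is thus exponential in the number of digits required.

- Polylogarithmic bounds are known for particular norms. Examples are the ellipsoid method for the Euclidean norm [9], the recursive method of [13] for $\ell_\infty$, and the query bounds of [2] for $\ell_\infty$ and [7] for $\ell_p$. Polynomial-time methods for such norms have appeared recently [3, 6, 10]. All these methods use the form of the norm.

- Replacing $N$ by a fixed approximation does not help directly. A nonexpansive map then becomes only $(1+\alpha)$-Lipschitz, and such maps are subject to the lower bounds for general Brouwer fixed points [8, 5].

In this paper we show that, in fixed dimension, a smooth norm need not be known. Algorithm 2.1 receives a starting point and can evaluate $F$. Its whole sequence of iterates converges to a solution. If $F$ is $L$-Lipschitz and some solution is within distance $R$ of the starting point, it reaches $\|F(x^k)\|\le\varepsilon\le1$ within

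$$C\log^{2n}\frac{(2+L)(2+R)}{\varepsilon}$$

evaluations (Theorem 2.1). Here $C$ depends only on $n$ and on the distortion and smoothness of $N$. No error bound, nonsingularity or uniqueness is assumed. To our knowledge, no bound of the form $\varepsilon^{-o(1)}$ was available for this class, even for $n=3$. The local rate of the inexact Newton method [4] is retained (Theorem 2.2).

The method uses separating hyperplanes in the *range* of $F$. On a small cell far from a solution $\bar x$, the vector $g(x-\bar x)$ is almost constant, so the values of $F$ lie almost in a halfspace. Finitely many normals suffice to approximate all such halfspaces. We discard a cell if, for one of these normals, a search near the cell finds no value outside the halfspace.

The points that give such values may form an extremely thin set, so this search is itself difficult. Two facts make it possible. First, if the cell contains a solution, then a point with such a value, or with a small residual, lies on one of a bounded number of affine slices of lower dimension. Second, that point solves a shifted equation $F(x)=t$, which is again $N$-monotone, and $t$ has to be guessed only to a fixed relative accuracy. The search can therefore call itself, and the recursion ends after $n$ levels. Recursion over slices goes back at least to [13], where the known norm dictates coordinate slices. Here the slices are generated by the guessed normals.

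The second fact uses (1.2) between points that are not solutions. By contrast, the global analysis in [14] uses (1.2) only with $y$ a solution, and in the Euclidean case that weaker condition even gives polynomial complexity [1]. In Section 3 we show that for smooth norms the weaker condition can force a power of $1/\varepsilon$ evaluations.

Our result has clear limits. It does not cover nondifferentiable norms, the exponent grows with $n$, and $C$ is very large. It is a statement about evaluation complexity and does not yield a practical solver.

## 2 THE ALGORITHM AND ITS CONVERGENCE

We write $B(y,r)$ for the closed Euclidean ball. An *$\alpha$-net* of a bounded set $X$ is a maximal subset whose points are more than $\alpha$ apart. Every point of $X$ is within $\alpha$ of the net. If $X$ lies in a ball of radius $r$, the net has at most $(1+2r/\alpha)^n$ points.

Rescaling $N$ does not affect (1.2), so we may assume that for some integer $D\ge1$,

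$$\|u\|/D\le N(u)\le\|u\|\quad\text{for all }u. \tag{2.1}$$

The map $g$ is continuous and odd on $\Re^n\setminus\{0\}$, and

$$\langle g(u),u\rangle=N(u),\qquad \langle g(u),w\rangle\le N(w),\qquad 1/D\le\|g(u)\|\le1 .$$

There is a function $s:(0,1]\to(0,1]$ such that, for all nonzero $u,w$,

$$\langle g(w),u\rangle\ge(1-s(\alpha))N(u)\ \Longrightarrow\ \|g(u)-g(w)\|\le\alpha. \tag{2.2}$$

This follows from compactness of the unit sphere, because $\langle g(w),u\rangle=N(u)$ makes $g(w)$ a subgradient of $N$ at $u$, and hence equal to $g(u)$. Since $\langle g(w),u\rangle\ge N(u)-2N(u-w)$, we also have

$$\|w-u\|\le\frac{s(\alpha)}{2D}\|u\|\ \Longrightarrow\ \|g(u)-g(w)\|\le\alpha. \tag{2.3}$$

We call $D$ and $s$ the distortion and smoothness of $N$. The algorithm is given neither.

The search procedure depends on a triple $(D,\sigma,\gamma)$, where $D$, $1/\sigma$ and $1/\gamma$ are positive integers. For $0\le m\le n$ put

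$$\Gamma=(35D)^n,\quad A=\frac{4D}{\sigma},\quad \kappa=\frac1{4A(\Gamma+2)},\quad \delta_m=\frac{(22D)^{-m}}{6A},\quad \theta_m=\Big(\frac\kappa4\Big)^{m+1}\delta_n .$$

The triple is *admissible* if (2.1) holds and

$$\sigma\le\frac13\,s\Big(\frac1{2\Gamma D}\Big),\qquad \gamma\le\frac{s(\delta_n/3)}{44D^2}. \tag{2.4}$$

Admissible triples exist: choose $D$, then $\sigma$, then $\gamma$.

Let $E$ be a subspace of dimension $m$, let $\pi_E$ be the orthogonal projection onto $E^\perp$, and let $b\in E^\perp$. Define

$$K(t,E,b)=\{v:\ \|\pi_E(v-t)\|\le\langle b,v-t\rangle+\delta_m\|v-t\|\},$$

$$H(E,b)=\{h:\ \langle b,h\rangle\le\tfrac12\|\pi_Eh\|,\ \ \|h\|\le A\|\pi_Eh\|\}.$$

The set $K$ is a slightly thickened wedge with edge $t+E$. It summarizes the halfspaces guessed so far. The cone $H$ consists of directions that leave the wedge from $t$ with a margin.

Let $\mathcal A$ be a $(\delta_n/3)$-net of $B(0,1)$, and let $\mathcal A_E$ consist of those $a\in\mathcal A$ whose component in $E$ has norm at least $1/(2D)$. For $a\in\mathcal A_E$ and $h\in H(E,b)$ set

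$$E'=E\cap a^\perp,\qquad b'=3D(6b-5e)+2Da, \tag{2.5}$$

where $e=\pi_Eh/\|\pi_Eh\|$, and $e=0$ if $h=0$. Then $\dim E'=m-1$, $b'\in E'^\perp$, and $\|b'\|\le35D\max\{1,\|b\|\}$.

A resolution $M\ge2$ stays fixed throughout the following recursion.

**Procedure 2.1** *Search$(y,r,t,\eta,E,b)$, where $m=\dim E$ and $\|b\|\le(35D)^{n-m}$.*

*Call a point $x$ acceptable if $F(x)\notin K(t,E,b)$ or $\|F(x)-t\|\le\eta$. As soon as an evaluation or a subcall produces an acceptable point, return it. If this never happens, report failure.*

**Slicing step.** *Let $Z$ be a $\sigma r$-net of $B(y,2Dr)$. If $m=0$, evaluate $F$ on $Z$ and stop. Otherwise let $\mathcal H$ be the union of a $\theta_m\eta$-net of $H(E,b)\cap B(0,\eta)$ and of $2^i\theta_m\eta$-nets of the sets*

$$\{h\in H(E,b):\ 2^i\eta\le\|h\|\le2^{i+1}\eta\},\qquad i\ge0,\quad 2^i\eta\le M .$$

*For each pair $(z,h)\in Z\times\mathcal H$, set*

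$$\eta_h=\kappa\max\{\|h\|,\eta/2\},\qquad c:=z,\qquad \rho:=3Dr,$$

*and perform the next two steps.*

**Elimination step.** *While $\rho>1/M$, do the following. For every $y'$ in a $\gamma\rho$-net of $B(c,\rho)\cap(z+E)$ and every $a\in\mathcal A_E$, call*

$$\text{Search}(y',\gamma\rho,t+h,\eta_h,E',b').$$

*Discard $y'$ if at least one of its calls fails. If all net points are discarded, go to the next pair $(z,h)$. Otherwise let $c$ be any remaining net point, and halve $\rho$.*

**Evaluation step.** *Evaluate $F(c)$.*

The main algorithm applies this procedure to the regularized maps

$$F_\mu(x)=F(x)+\mu(x-x^0),\qquad\mu>0,$$

which are also $N$-monotone. Fix an enumeration of all triples. To *solve* $F_\mu$ means to interleave the following processes until one of them returns a point. Process $i$ uses the $i$-th triple and runs

$$\text{Search}\big(x^0,\ D\|F(x^0)\|/\mu,\ 0,\ \mu^2,\ \Re^n,\ 0\big)$$

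on $F_\mu$ with $M=2,4,16,\dots$, squaring $M$ after each failure. It receives those evaluations whose serial numbers are odd multiples of $2^{i-1}$. Since $K(0,\Re^n,0)=\Re^n$, a returned point always satisfies $\|F_\mu(x)\|\le\mu^2$, whether or not the triple is admissible.

**Algorithm 2.1** *Choose $x^0\in\Re^n$. Set $\mu:=1/2$ and $k:=0$.*

**Inexact Newton step.** *Stop if $F(x^k)=0$. Choose any matrix $G_k$ and any $\tau_k\in[0,1)$. If possible, compute $d^k$ with*

$$\|F(x^k)+G_kd^k\|\le\tau_k\|F(x^k)\|.$$

*Set $x^{k+1}=x^k+d^k$ if*

$$\|d^k\|\le\|F(x^k)\|^{1/2}\quad\text{and}\quad\|F(x^k+d^k)\|\le\tfrac12\|F(x^k)\|. \tag{2.6}$$

*If there is no such $d^k$, or if (2.6) fails, perform the next step.*

**Proximal step.** *Repeatedly set $\mu:=\mu^2$ and solve $F_\mu$, until the point $x$ obtained satisfies $\|F(x)\|\le\frac12\|F(x^k)\|$. Set $x^{k+1}=x$.*

*Increase $k$ by one and return to the inexact Newton step.*

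Taking $G_k=0$ gives a derivative-free method.

We begin the analysis with three lemmas. In all of them $F$ is continuous and $N$-monotone, the triple is admissible, $m=\dim E$, and $b\in E^\perp$ satisfies $\|b\|\le(35D)^{n-m}\le\Gamma$. We abbreviate $\pi_E$ to $\pi$. The first lemma explains why a net of slices is enough.

**Lemma 2.1** *For every $\hat x$ and $r>0$ there is $z^0\in B(\hat x,Dr)$ with the following property. For each $z\in B(z^0,\sigma r)$, the set $(z+E)\cap B(z,3Dr)$ contains a point $x$ with*

$$F(x)-F(\hat x)\in H(E,b).$$

**Proof.** After a translation and a dilation, we may assume that $\hat x=0$, $F(\hat x)=0$ and $r=1$. Let $z^0$ minimize $\langle b,\cdot\rangle$ on $\{N=1\}$. Then $\|z^0\|\le D$ and $b=-\beta g(z^0)$ with $0\le\beta\le\Gamma D$.

Fix $z\in B(z^0,\sigma)$, so that $N(z)\le1+\sigma$, and let

$$Q=\{x\in z+E:\ N(x)\le1+2\sigma\}.$$

This is a compact convex set with $z$ in its relative interior. Since $\sigma\le1/3$, it lies in $B(z,3D)$.

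Let $f=F-\pi F$ be the component of $F$ in $E$. Compose $x\mapsto x-f(x)$ with the radial retraction of $z+E$ onto $Q$ centered at $z$. Brouwer's theorem gives $x\in Q$ and $\nu\ge0$ such that

$$f(x)=-\nu(x-z),\qquad\text{and either }\ \nu=0\ \text{ or }\ N(x)=1+2\sigma .$$

If $x=0$, then $F(x)=0\in H(E,b)$. Suppose $x\ne0$. Since $\langle g(x),x-z\rangle\ge N(x)-N(z)$, condition (1.2) gives

$$0\le\langle g(x),F(x)\rangle\le\langle g(x),\pi F(x)\rangle-\nu\sigma . \tag{2.7}$$

Hence $\nu\le\|\pi F(x)\|/\sigma$, and

$$\|F(x)\|\le\|\pi F(x)\|+3D\nu\le A\|\pi F(x)\|.$$

It remains to bound $\langle b,F(x)\rangle$, and we may assume $b\ne0$. Then $g(z^0)\in E^\perp$, so

$$\langle g(z^0),x\rangle=\langle g(z^0),z\rangle\ge1-\sigma\ge(1-3\sigma)N(x).$$

By (2.2) and (2.4), $\|g(x)-g(z^0)\|\le1/(2\Gamma D)$. Also $\langle g(x),\pi F(x)\rangle\ge0$ by (2.7). Therefore

$$\langle b,F(x)\rangle=-\beta\langle g(z^0),\pi F(x)\rangle\le\beta\|g(x)-g(z^0)\|\,\|\pi F(x)\|\le\tfrac12\|\pi F(x)\|.\qquad\blacksquare$$

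The second lemma shows that moving the target value from $t$ to $t+h$ preserves the information in the wedge.

**Lemma 2.2** *Let $h\in H(E,b)$ and $\eta>0$. Put $t'=t+h$ and $\eta_h=\kappa\max\{\|h\|,\eta/2\}$.*

*(a) If $\|v-t'\|\le\eta_h$, then $v\notin K(t,E,b)$ or $\|v-t\|\le\eta$.*

*(b) Let $a\in\mathcal A_E$, and let $E',b'$ be given by (2.5). If $v\in K(t,E,b)$ and $\langle a,v-t'\rangle\ge-\delta_m\|v-t'\|$, then $v\in K(t',E',b')$.*

**Proof.** Write $w=v-t$, $w'=v-t'=w-h$ and $\delta=\delta_m$. Note that $\delta\le1/(6A)$.

(a) If $\|h\|\le\eta/2$, then $\|w\|\le\eta$. Otherwise $\|w-h\|\le\kappa\|h\|$. The function

$$\psi(w)=\|\pi w\|-\langle b,w\rangle-\delta\|w\|$$

is $(\Gamma+2)$-Lipschitz, and

$$\psi(h)\ge\tfrac12\|\pi h\|-\delta\|h\|\ge\|h\|/(3A).$$

Thus $\psi(w)\ge\|h\|/(3A)-\|h\|/(4A)>0$, which says that $v\notin K(t,E,b)$.

(b) Since $e\in E^\perp$ and $\|e\|\le1$, the definitions of $K$ and $H$ give

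$$\langle6b-5e,w\rangle\ge\|\pi w\|-6\delta\|w\|,\qquad\langle6b-5e,-h\rangle\ge2\|\pi h\|.$$

Moreover, $6\delta\|w\|\le6\delta\|w'\|+\|\pi h\|$. Adding, we obtain

$$\|\pi w'\|\le\|\pi w\|+\|\pi h\|\le\langle6b-5e,w'\rangle+6\delta\|w'\|. \tag{2.8}$$

Let $a_E$ be the component of $a$ in $E$. The space $E'^\perp$ is the orthogonal sum of $E^\perp$ and the line through $a_E$. Also $|\langle a_E,w'\rangle|\le|\langle a,w'\rangle|+\|\pi w'\|$. Hence

$$\|\pi_{E'}w'\|\le\|\pi w'\|+2D|\langle a_E,w'\rangle|\le3D\|\pi w'\|+2D|\langle a,w'\rangle| .$$

The hypothesis on $a$ gives $|\langle a,w'\rangle|\le\langle a,w'\rangle+2\delta\|w'\|$. Together with (2.8), this yields

$$\|\pi_{E'}w'\|\le\langle b',w'\rangle+22D\delta\|w'\|.$$

Since $22D\delta=\delta_{m-1}$, the claim follows. ∎

**Lemma 2.3** *Consider a call Search$(y,r,t,\eta,E,b)$, and let $\Omega=B(y,11Dr)$.*

*(a) All its evaluations are made in $\Omega$. Their number is at most $C\ell^{2m}$, where*

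$$\ell=\log(2+Mr)+\log(2+M/\eta)$$

*and $C$ depends only on $n$ and the triple. If $m=n$, their number is at most $C\ell^{2n-1}$.*

*(b) Suppose that for all $x,x'\in\Omega$,*

$$\|F(x)-F(x')\|\le M,\qquad\text{and}\qquad \|F(x)-F(x')\|\le\theta_m\eta\ \text{ if }\ \|x-x'\|\le1/M. \tag{2.9}$$

*If some $\hat x\in B(y,r)$ satisfies $\|F(\hat x)-t\|\le\theta_m\eta$, then the call returns an acceptable point.*

**Proof.** We use induction on $m$ in both parts.

(a) The case $m=0$ is clear. Let $m\ge1$. Every $z\in Z$ is within $2Dr$ of $y$. Every center $c$ and net point $y'$ is within $3Dr(1+\frac12+\cdots)=6Dr$ of the corresponding $z$. A subcall evaluates $F$ only in $B(y',11D\gamma\rho)$, and $11D\gamma\rho\le3Dr$. So this ball lies in $\Omega$.

The set $Z$, the set $\mathcal A$ and the nets in the elimination step have bounded size. The set $\mathcal H$ has $O(\ell)$ elements, and each pair $(z,h)$ causes $O(\ell)$ halvings. Thus there are $O(\ell^2)$ subcalls and direct evaluations. Each subcall has radius at most $r$ and tolerance at least $\kappa\eta/2$, so its value of $\ell$ is larger by at most a constant. This gives the first bound. If $m=n$, then $\mathcal H=H(E,b)=\{0\}$, which saves one factor $\ell$.

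(b) Apply Lemma 2.1 to $\hat x$. Since $z^0\in B(y,2Dr)$, some $z\in Z$ is within $\sigma r$ of $z^0$. Hence there is a point

$$x^*\in(z+E)\cap B(z,3Dr)\quad\text{with}\quad h^*:=F(x^*)-F(\hat x)\in H(E,b).$$

If $m=0$, then $x^*=z$ and $\|F(z)-t-h^*\|\le\theta_0\eta\le\kappa\eta/2$. By Lemma 2.2(a), $z$ is acceptable.

Now let $m\ge1$, and suppose for a contradiction that the call fails. For every $h$, the bound $\eta_h\ge\kappa\eta/2$ gives

$$\theta_m\eta\le\tfrac12\theta_{m-1}\eta_h. \tag{2.10}$$

In particular, (2.9) holds for all subcalls. Since $\|h^*\|\le M$, the construction of $\mathcal H$ provides $h\in\mathcal H$ with

$$\|h-h^*\|\le\theta_m\max\{\eta,\|h\|\}\le\tfrac12\theta_{m-1}\eta_h.$$

Put $t'=t+h$. Then

$$\|F(x^*)-t'\|\le\theta_{m-1}\eta_h. \tag{2.11}$$

We claim that $x^*\in B(c,\rho)$ throughout the treatment of the pair $(z,h)$. This is true initially. Assume that it is true at the start of one round of elimination.

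Some net point is within $\gamma\rho$ of $x^*$. By (2.11) and the induction hypothesis, none of its subcalls fails. So at least one net point remains.

We next show that a net point $y'$ with $\|y'-x^*\|>\rho/2$ is discarded. Put $u=y'-x^*\in E$, and choose $a\in\mathcal A$ with $\|a-g(u)\|\le\delta_n/3$. Then

$$\langle a,u\rangle\ge(1/D-\delta_n/3)\|u\|\ge\|u\|/(2D),$$

so $a\in\mathcal A_E$. Suppose that the subcall for $y'$ and $a$ returns a point $x$, and let $w'=F(x)-t'$.

The point $x$ is not acceptable for the present call, since that call fails. Hence $F(x)\in K(t,E,b)$, and $\|w'\|>\eta_h$ by Lemma 2.2(a). But $x$ is acceptable for the subcall, so

$$F(x)\notin K(t',E',b'). \tag{2.12}$$

On the other hand, part (a) and (2.4) give

$$\|(x-x^*)-u\|=\|x-y'\|\le11D\gamma\rho\le\frac{s(\delta_n/3)}{2D}\|u\|.$$

By (2.3), $\|g(x-x^*)-a\|\le2\delta_n/3$. Using (1.2) for the pair $x,x^*$, then (2.11) and $\theta_{m-1}\le\delta_n/3$, we obtain

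$$\begin{aligned}
\langle a,w'\rangle&\ge\langle g(x-x^*),F(x)-F(x^*)\rangle-\theta_{m-1}\eta_h-\tfrac23\delta_n\|w'\|\\
&\ge-\delta_n\|w'\|\ \ge\ -\delta_m\|w'\|.
\end{aligned}$$

Lemma 2.2(b) now contradicts (2.12). So this subcall fails, and $y'$ is discarded.

Every remaining net point is therefore within $\rho/2$ of $x^*$, which proves the claim. In particular, the evaluation step is reached with $\|c-x^*\|\le1/M$. By (2.9)–(2.11),

$$\|F(c)-t'\|\le\theta_m\eta+\theta_{m-1}\eta_h\le\eta_h .$$

By Lemma 2.2(a), $c$ is acceptable. This is the desired contradiction. ∎

We can now prove the main result.

**Theorem 2.1** *Let $N$ be a smooth norm, and let $F$ be continuous and $N$-monotone, with a zero at distance at most $R$ from $x^0$. Then Algorithm 2.1 is well defined. It either stops at a solution of (1.1), or generates a sequence that converges to one.*

*If $F$ is also $L$-Lipschitz in the Euclidean norm and $0<\varepsilon\le1$, then an iterate with $\|F(x^k)\|\le\varepsilon$ is obtained after at most*

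$$C\log^{2n}\frac{(2+L)(2+R)}{\varepsilon}$$

*evaluations of $F$. The constant $C$ depends only on $n$ and on $D$ and $s$ in (2.1)–(2.2).*

**Proof.** We first recall the behavior of the regularized solutions, which is due to Reich [11]. By (1.2) and (2.1),

$$\|x-y\|\le\frac D\mu\|F_\mu(x)-F_\mu(y)\|. \tag{2.13}$$

Thus $F_\mu$ is injective and has closed range. The range is also open, by invariance of domain. So $F_\mu$ has a unique zero $x(\mu)$, and $\|x(\mu)-x^0\|\le D\|F(x^0)\|/\mu$.

If $F(\bar x)=0$ and $x(\mu)\ne\bar x$, then (1.2) gives

$$\langle g(x(\mu)-\bar x),x(\mu)-x^0\rangle\le0. \tag{2.14}$$

It follows that $N(x(\mu)-\bar x)\le N(x^0-\bar x)$, and hence $\|x(\mu)-x^0\|\le2DR$. Consequently, every accumulation point of $x(\mu)$ as $\mu\to0$ solves (1.1). If $p\ne q$ were two such points, (2.14) would give

$$\langle g(p-q),p-x^0\rangle\le0,\qquad\langle g(q-p),q-x^0\rangle\le0.$$

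Their sum is $N(p-q)\le0$, which is impossible. So $x(\mu)$ converges to a solution $x^\infty$.

*The algorithm is well defined.* Consider the process of an admissible triple. Its initial ball contains $x(\mu)$. By uniform continuity on $\Omega$, the map $F_\mu$ satisfies (2.9) for all large $M$. By Lemma 2.3, this process returns a point, unless another process does so first. By (2.13), any returned point $x$ satisfies

$$\|x-x(\mu)\|\le D\mu,\qquad \|F(x)\|\le\mu^2+\mu\|x-x^0\|\le2D(1+R)\mu. \tag{2.15}$$

Hence each proximal step ends after finitely many reductions of $\mu$.

*Convergence.* Suppose that the algorithm does not stop. Every iteration at least halves the residual. By (2.6), the accepted Newton steps satisfy

$$\|d^k\|\le2^{-k/2}\|F(x^0)\|^{1/2},$$

so their lengths are summable. If there are finitely many proximal steps, then $\{x^k\}$ is a Cauchy sequence. Otherwise $\mu\to0$, and by (2.15) the iterates produced by proximal steps converge to $x^\infty$. Every other iterate differs from the preceding proximal iterate by at most a tail of the summable series. So the whole sequence converges in both cases. Its limit solves (1.1), because $F(x^k)\to0$.

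*Complexity.* Put $\lambda=\log((2+L)(2+R)/\varepsilon)$. Constants below depend only on $n$, $D$ and $s$, which determine an admissible triple and its index $i$. Consider the run up to the first iterate with residual at most $\varepsilon$.

Since $\|F(x^0)\|\le LR$, there are $O(\lambda)$ iterations. The inexact Newton steps thus use $O(\lambda)$ evaluations.

Every value of $\mu$ used in this run, except the last, gave a point with residual greater than $\varepsilon/2$. By (2.15), each such value exceeds $\varepsilon/(4D(1+R))$. Hence $\log(1/\mu)=O(\lambda)$ for all values used, and there are $O(\log2\lambda)$ of them.

Fix one of these values. Process $i$ uses the radius $r\le DLR/\mu$ and the tolerance $\eta=\mu^2$. Since $F_\mu$ is $(L+1)$-Lipschitz, (2.9) holds as soon as

$$M\ge(L+1)\max\{22Dr,\ 1/(\theta_n\mu^2)\}.$$

So process $i$ needs $O(\log2\lambda)$ values of $M$, all with $\log M=O(\lambda)$. By Lemma 2.3(a), each value costs $O(\lambda^{2n-1})$ evaluations. Interleaving multiplies the cost by at most $2^i$. The total is

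$$O\big(\lambda^{2n-1}\log^22\lambda\big)=O(\lambda^{2n}).\qquad\blacksquare$$

**Remark.** If $T:\Re^n\to\Re^n$ is nonexpansive in a smooth norm and has a fixed point, then $F=I-T$ is $(1+D)$-Lipschitz. Theorem 2.1 therefore gives $\|x-T(x)\|\le\varepsilon$ after $O(\log^{2n}((2+R)/\varepsilon))$ evaluations of $T$, without knowledge of the norm.

**Remark.** The procedure never approximates $g$ more closely than $\delta_n/3$, however small $\varepsilon$ is. This is why an infinite-dimensional family of norms can be handled with finitely many guesses.

We next consider the local rate.

**Theorem 2.2** *Let $F$ be continuous and $N$-monotone for a smooth norm $N$. Suppose that $F$ is continuously differentiable near a solution $\bar x$, with $\nabla F(\bar x)$ nonsingular. Then $\bar x$ is the only solution.*

*Suppose further that the algorithm does not stop, that $G_k=\nabla F(x^k)$ for all large $k$, and that $\tau_k\to0$. Then only finitely many proximal steps occur, and $x^k\to\bar x$ Q-superlinearly. The rate is Q-quadratic if, in addition, $\nabla F$ is Lipschitz continuous near $\bar x$ and $\tau_k=O(\|F(x^k)\|)$.*

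**Proof.** By (2.13), the point $x(\mu)$ is a $D$-Lipschitz function of $x^0$, and so is its limit $x^\infty$. The map $x^0\mapsto x^\infty$ takes values in the solution set and fixes every solution. The solution set is therefore connected. Since $\bar x$ is isolated in it, $\bar x$ is the only solution, and $x^k\to\bar x$ by Theorem 2.1.

For large $k$ the matrices $G_k$ have uniformly bounded inverses. So $d^k$ exists and $\|d^k\|=O(\|F(x^k)\|)$. Furthermore,

$$\|F(x^k+d^k)\|\le\tau_k\|F(x^k)\|+o(\|d^k\|)=o(\|F(x^k)\|).$$

Thus (2.6) holds for all large $k$. Near $\bar x$, the quantities $\|F(x)\|$ and $\|x-\bar x\|$ are within constant factors of each other, which gives the superlinear rate. Under the additional assumptions, the last estimate improves to $O(\|F(x^k)\|^2)$. ∎

## 3 MONOTONICITY AT A SOLUTION IS NOT ENOUGH

Consider the weaker assumption that, for some zero $\bar x$ of $F$,

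$$\langle g(x-\bar x),F(x)\rangle\ge0\quad\text{for all }x\ne\bar x. \tag{3.1}$$

We show that Theorem 2.1 does not extend to this class, even when the norm is known.

We use the following result of Hirsch, Papadimitriou and Vavasis [8]. For each $m\ge3$ there are $c_0,L_0>0$ such that the following holds for all small $\xi>0$. Suppose that a deterministic method, using only values of $T$, finds $q$ with $\|q-T(q)\|_\infty\le\xi$ for every $L_0$-Lipschitz map $T:[0,1]^m\to[0,1]^m$. Then it needs at least $c_0\xi^{-(m-2)}$ evaluations in the worst case.

**Theorem 3.1** *Let $n=2m\ge6$. There are a smooth norm $N$ on $\Re^n$ and constants $c_1,L_1>0$ such that the following holds for all small $\varepsilon>0$. Suppose that a deterministic method, using only values of $F$, finds $x$ with $\|F(x)\|\le\varepsilon$ for every $L_1$-Lipschitz map $F$ that satisfies (3.1) at a zero $\bar x\in B(0,1)$. Then it needs at least $c_1\varepsilon^{-(n-4)/4}$ evaluations in the worst case.*

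**Proof.** Let $N_0$ be the norm on $\Re^2$ whose unit ball is the sum of the square $[-\frac12,\frac12]^2$ and the disc of radius $\frac12$. For $p,q\in\Re^m$ put

$$N(p,q)=N_0(\|p\|,\|q\|).$$

This norm equals $\|p\|$ where $\|q\|\le\|p\|/2$, and it equals $\|q\|$ where $\|p\|\le\|q\|/2$. It is therefore smooth. The $q$-component of its gradient has the form $\beta q$ with $\beta\ge0$, and it vanishes where $\|q\|\le\|p\|/2$.

Let $T$ be as above, let $\Pi$ be the projection onto $[0,1]^m$, and let $\rho=\sqrt\varepsilon$. For $\|\bar p\|\le1$ define

$$\chi(p)=\min\Big\{1,\ \max\Big\{0,\ \frac{\|p-\bar p\|}{2\sqrt m\,\rho}-1\Big\}\Big\},$$

$$F(p,q)=\big(0,\ q-\rho\,\chi(p)\,T(\Pi(q/\rho))\big).$$

This map has a Lipschitz constant $L_1$ depending only on $m$ and $L_0$, and it vanishes at $\bar x=(\bar p,0)$. At $x=(p,q)\ne\bar x$ we have

$$\langle g(x-\bar x),F(x)\rangle\ge\beta\|q\|\big(\|q\|-\sqrt m\,\rho\,\chi(p)\big).$$

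If $\chi(p)>0$ and $\beta q\ne0$, then $\|q\|>\|p-\bar p\|/2>\sqrt m\,\rho$. Hence (3.1) holds.

Suppose that the method always succeeds within $J$ evaluations, where the output point is counted as one of them, and that $J<(4\sqrt m\rho)^{-m}$. Run it for at most $J$ evaluations on the map obtained by replacing $\chi$ with $1$. Each evaluation requires one value of $T$.

The balls of radius $4\sqrt m\rho$ around the $p$-components of the evaluation points have too little volume to cover the unit ball of $\Re^m$. Choose $\bar p$ in the unit ball outside them. Then $\chi=1$ at all these points, so the run coincides with the run on $F$. Its output $(p,q)$ therefore satisfies

$$\|q/\rho-T(\hat q)\|\le\varepsilon/\rho=\sqrt\varepsilon,\qquad\text{where }\hat q=\Pi(q/\rho).$$

Since $T(\hat q)$ lies in the cube, $\|\hat q-T(\hat q)\|\le\sqrt\varepsilon$. We have thus obtained a method for the fixed point problem, and so $J\ge c_0\varepsilon^{-(m-2)/2}$.

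In all cases,

$$J\ge\min\{(4\sqrt m)^{-m}\varepsilon^{-m/2},\ c_0\varepsilon^{-(m-2)/2}\},$$

which proves the theorem. ∎

## 4 CONCLUDING REMARKS

For solvable equations that are monotone in a smooth norm, convergence of the whole sequence and fast local convergence at regular solutions can be had without knowing the norm. For Lipschitz equations in fixed dimension, so can a polylogarithmic bound on the number of evaluations. That bound depends on monotonicity between arbitrary pairs of points.

We have not proved the corresponding statement for nondifferentiable norms. The argument uses smoothness both to confine the values on a distant cell to one halfspace and to prove Lemma 2.1. Nor do we claim that the exponent $2n$ is optimal.
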